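# Sharp Total Variation Approximations for the Joint Fairness Model with High-dimensional Features and Unbalanced Groups

Claude

*Autonomous unpublished manuscript*

**Summary.** The joint fairness model (JFM) of Do et al. (2023) fits one logistic regression per population group under fairness, fusion and sparsity penalties. Its main theorem is a weak limit for a fixed number of features. That result has two limitations: i) it gives no error bound and does not allow the dimension to grow; ii) it does not determine the probability that features are selected, coefficients are fused, or fairness gaps are closed. We approximate the whole law of the JFM estimate, in total variation, by that of the minimizer of a penalized Gaussian quadratic. For groups of comparable size $n$ and the usual tuning, the error is $O(p/\sqrt n)$ with $p$ features. It is $O\{s\log(pn)/\sqrt n\}$ when only $s$ features are active, so $p$ may far exceed $n$. Matching lower bounds show that both rates are exact, as is their dependence on group imbalance. A second approximation is unaffected by imbalance. We also identify a Gaussian term that the original limit omits when the true model is fair.

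**Key words:** algorithmic fairness, fused lasso, high-dimensional logistic regression, local limit theorem, total variation

## 1. Introduction

### 1.1 Applied Context

A risk model trained on pooled data can serve a small group poorly, while a model trained on that group alone is noisy. Do et al. (2023) proposed the JFM as a compromise and used it to predict COVID-19 mortality in four age groups. Their simulations include up to 2,000 features with a minority sample of 200.

A fitted JFM is read largely through its discrete structure: which coefficients vanish, which are shared between groups, and which fairness gaps equal zero. Assessing the variability of this structure requires an approximation that is valid for such events, with many features and unequal groups.

### 1.2 Existing Approaches

Theorem 4.1 of Do et al. (2023) is a limit of the type introduced by Knight and Fu (2000). For fixed $p$, the rescaled error converges weakly to the minimizer of a penalized Gaussian quadratic. Weak convergence does not imply convergence of sparsity or fusion patterns. Hejný et al. (2025) established pattern convergence for general losses, with fixed dimension and nonrandom penalties.

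In high dimensions, Li and Li (2026) obtained minimax estimation rates for pairwise fusion in linear models. Bellec and Kuchibhotla (2019) showed that penalized estimators, including the logistic lasso, are close in Euclidean norm to the minimizer of a penalized quadratic. Neither kind of bound gives the law of the selected model.

The closest distributional results are those of Choudhury and Das (2026) for generalized linear models with fixed design. Without a penalty, they prove Gaussian approximation over convex sets for $p=o(n^{2/5})$ and over balls for $p=o(n^{1/2})$. For the lasso, they prove a bootstrap approximation over convex sets. It rests on exact support recovery, a normalized penalty of order $n^{-1/2+\tau}$ with $0<\tau<1/4$, and sparsity $s=o(n^{(1-4\tau)/3})$. Zhilova (2026) and Cai et al. (2026) have since improved convex-set bounds for sums and for nonlinear statistics. Their approximating laws are Gaussian and give no mass to exact zeros or ties.

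In this paper we treat random designs and obtain an approximation over all Borel sets. It holds for $p=o(\sqrt n)$ or $s\log(pn)=o(\sqrt n)$, allows the data-dependent fairness penalty, and does not require support recovery. Section 2 defines the approximating problems, and Section 3 states the results. Section 4 examines a two-group example, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Problem Formulation

There are $K$ independent groups. Group $k$ consists of $n_k$ independent copies $(X_{ki},y_{ki})$ of $(X_k,y_k)\in\mathbb R^p\times\{0,1\}$, where
$$\mathbb P(y_k=1\mid X_k)=\sigma(X_k^T\beta_k),\qquad \sigma(x)=(1+e^{-x})^{-1}.$$
Write $n=\min_kn_k$, $N=\max_kn_k$ and $\beta=(\beta_1,\dots,\beta_K)$. The Euclidean norm is $|\cdot|$. For $b=(b_1,\dots,b_K)$, define the empirical loss, its expectation and its quadratic approximation:
$$L(b)=\sum_k\frac1{n_k}\sum_i\big\{\log(1+e^{X_{ki}^Tb_k})-y_{ki}X_{ki}^Tb_k\big\},\qquad R(b)=\mathbb EL(b),\qquad Q(b)=\tfrac12(b-\beta)^TH(b-\beta).$$
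Here $H=\nabla^2R(\beta)$ is block diagonal, and its blocks $H_k$ are the information matrices.

Let $\bar X_{ky}$ be the sample mean of the features in group $k$ among subjects with outcome $y$. Let $\mu_{ky}=\mathbb E(X_k\mid y_k=y)$ and $\pi_{ky}=\mathbb P(y_k=y)$. Define linear maps into $\mathbb R^{2K}$ by $\bar Xb=(\bar X_{ky}^Tb_k)_{k,y}$ and $\mu b=(\mu_{ky}^Tb_k)_{k,y}$. The penalties are
$$\mathcal P(b)=\lambda_{\rm Sim}\sum_{j<k}\|b_j-b_k\|_1+\sum_k\lambda_{{\rm Sp}_k}\|b_k\|_1,\qquad \Phi(v)=\lambda_{\rm F}\sum_{j<k}\sum_{y=0}^1|v_{jy}-v_{ky}|,$$
with nonrandom, nonnegative hyperparameters. The JFM estimate is
$$\hat\beta=\operatorname*{argmin}_b\{L(b)+\mathcal P(b)+\Phi(\bar Xb)\}.\tag{1}$$
We study $\hat\Theta=(\hat\beta,\bar X\hat\beta)$, whose second component determines the fitted fairness gaps.

For each group, let $(Z_k,\Delta_{k0},\Delta_{k1})$ be centered Gaussian, independently across groups. Its covariance is $1/n_k$ times that of
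$$\Big(\{y_k-\sigma(X_k^T\beta_k)\}X_k,\ \ \frac{\mathbb I(y_k=0)}{\pi_{k0}}(X_k-\mu_{k0})^T\beta_k,\ \ \frac{\mathbb I(y_k=1)}{\pi_{k1}}(X_k-\mu_{k1})^T\beta_k\Big).$$
Collect these vectors into $T=(Z,\Delta)$. Thus $Z$ represents the score, and $\Delta$ represents the sampling error in the fairness penalty. For $G\in\{R,Q\}$ and $t=(z,\zeta)\in\mathbb R^{pK}\times\mathbb R^{2K}$, set
$$b^G(t)=\operatorname*{argmin}_b\{G(b)-z^Tb+\mathcal P(b)+\Phi(\mu b+\zeta)\},\qquad \Theta^G(t)=\big(b^G(t),\ \mu b^G(t)+\zeta\big).\tag{2}$$
If a class is empty, or a problem has no unique minimizer, the corresponding quantities may be defined in any measurable way.

## 3. Distributional Properties of the JFM Estimates

Fix $M\ge1$ and put
$$\lambda=\max\{n^{-1/2},\lambda_{\rm F},\lambda_{\rm Sim},\lambda_{{\rm Sp}_1},\dots,\lambda_{{\rm Sp}_K}\}.$$
Positive constants $c,C,C_0,\dots$ depend only on $K$ and $M$. We write $d_{\rm TV}$ for the supremum over Borel sets of the difference between two laws.

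*Assumption 1.* For every $k$, $|\beta_k|\le M$, and the sub-Gaussian norm of $v^TX_k$ is at most $M|v|$ for all $v$.

*Assumption 2.* For every $k$ there are a vector $\nu_k$ and a random vector $X_k'$ with $|\nu_k|\le M$, $|\nu_k^T\beta_k|\ge1/M$ and $\mathbb EX_k'X_k'^T\succeq I/M$, such that
$$\mathbb P(X_k\in\cdot)\ge M^{-1}\,\mathbb P(X_k'+U\nu_k\in\cdot),$$
where $U$ is uniform on $[-1,1]$ and independent of $X_k'$.

Assumption 2 asks for just one continuous direction that affects the outcome. It holds for well-conditioned Gaussian designs with $|\beta_k|$ of order one. It also allows an intercept and binary features in a well-conditioned design. In that case it suffices that one feature with a coefficient of order one has a conditional density bounded below on a fixed interval.

The last assumption is used only in the sparse case.

*Assumption 3.* The union $S_0$ of the supports of the $\beta_k$ has at most $s$ elements, $\min_k\lambda_{{\rm Sp}_k}\ge\lambda/M$, and $\lambda\ge C_0\sqrt{\log(pn)/n}$.

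**Theorem 3.1.** *There are constants $C_0$ and $C$ with the following property. Let Assumptions 1 and 2 hold. Take $d=p$, or take $d=s$ if Assumption 3 also holds. Then, for all sample sizes,*
$$d_{\rm TV}\{\hat\Theta,\Theta^R(T)\}\le C\lambda d,\tag{3}$$
$$d_{\rm TV}\{\hat\Theta,\Theta^Q(T)\}\le C\lambda^2d\sqrt N.\tag{4}$$

Proof: See Appendices 1–5.

The usual tuning choices give the following orders.

| Setting | Order of $\lambda$ | Bound (3), any $N$ | Bound (4), $N\asymp n$ |
|---|---|---|---|
| Dense | $n^{-1/2}$ | $p/\sqrt n$ | $p/\sqrt n$ |
| Sparse | $\sqrt{\log(pn)/n}$ | $s\sqrt{\log(pn)/n}$ | $s\log(pn)/\sqrt n$ |

The bounds apply jointly to coefficient values, signs, fusion patterns and fairness gaps. No irrepresentability condition or lower bound on the smallest nonzero coefficient is imposed, so the selected model may remain random.

The next theorem shows that (4) has the exact order, including its dependence on $N$.

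**Theorem 3.2.** *Let $X_k\sim\mathcal N(0,I_p)$, and let each $\beta_k$ have its first $d$ entries equal to $d^{-1/2}$ and the rest zero. Take $\lambda_{\rm F}=\lambda_{\rm Sim}=0$ and $\lambda_{{\rm Sp}_k}=\lambda\ge n^{-1/2}$. If $d<p$, suppose also that $\lambda\ge C_0\sqrt{\log(pn)/n}$. There are constants $c,c_1,C_1$ such that, whenever $\lambda d\le c_1$ and $\lambda\sqrt N\ge C_1$,*
$$d_{\rm TV}\{\hat\beta,b^Q(T)\}\ge c\min(1,\lambda^2d\sqrt N).$$

Proof: See Appendix 6.

In particular, $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in either of the conditions $p=o(\sqrt n)$ and $s\log(pn)=o(\sqrt n)$.

For fixed $p$ we obtain a weak limit under arbitrary imbalance. As in Do et al. (2023), let $\mathcal T(u,b)$ equal $u\operatorname{sign}(b)$ if $b\ne0$ and $|u|$ if $b=0$.

**Corollary 3.1.** *Fix $p$ and populations satisfying Assumptions 1 and 2. Let $n\to\infty$ and $n/n_k\to\rho_k\in[0,1]$, and suppose $\sqrt n\lambda_\bullet\to\lambda_\bullet^{(0)}<\infty$ for each hyperparameter. Let $(Z^0,\Delta^0)$ have the limiting law of $\sqrt nT$. Then $\sqrt n(\hat\beta-\beta)$ converges in distribution to the minimizer of*
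$$\begin{aligned}\mathcal V(u)={}&\tfrac12u^THu-u^TZ^0+\lambda_{\rm F}^{(0)}\sum_{j<k}\sum_y\mathcal T\big(\mu_{jy}^Tu_j-\mu_{ky}^Tu_k+\Delta^0_{jy}-\Delta^0_{ky},\ \mu_{jy}^T\beta_j-\mu_{ky}^T\beta_k\big)\\&+\lambda_{\rm Sim}^{(0)}\sum_{j<k}\sum_l\mathcal T(u_{jl}-u_{kl},\beta_{jl}-\beta_{kl})+\sum_{k,l}\lambda_{{\rm Sp}_k}^{(0)}\mathcal T(u_{kl},\beta_{kl}).\end{aligned}$$

Proof: See Appendix 6.

The proofs build on several earlier ideas. Computing an estimator's density from its first-order conditions is the method of Skovgaard (1990) and Jensen and Wood (1998), and of Zhou (2014) for the lasso. Local limit theorems in the range $p^2\ll n$ appear in Portnoy (1986) and Katsevich (2025). Gaussian concentration of the cubic term is used in the Laplace approximation work of Katsevich (2023). We split off a smooth component as in Bally and Caramellino (2016), and we use the primal–dual witness of Wainwright (2009).

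The additional steps here are a local limit theorem that carries the random Jacobian, a rescaling that controls the fairness multipliers, and a nonrandom set of $O(s)$ features that contains the selected model.

## 4. Two-Group Case Study

The hyperparameters in Theorem 4.1 of Do et al. (2023) are on the scale of an unnormalized likelihood and correspond to $n\lambda_\bullet$ here. We read the class means in their limit as population means. Corollary 3.1 then differs from their statement in two ways: the score covariance is $\rho_kH_k$, and the fairness term contains $\Delta^0$. The second difference matters only when a population fairness gap is zero, but there it changes the law.

Take two identical populations with $p=1$ and equal sample sizes. Use only the fairness penalty, with $\kappa=\lambda_{\rm F}^{(0)}>0$. Without $\Delta^0$, the limiting penalty would be $\kappa(|\mu_0|+|\mu_1|)|u_1-u_2|$. The minimizer would then satisfy $u_1=u_2$ whenever
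$$|Z_1^0-Z_2^0|\le2\kappa(|\mu_0|+|\mu_1|),$$
an event of positive probability.

The actual limiting penalty is $\kappa\sum_y|\mu_y(u_1-u_2)+\Delta^0_{1y}-\Delta^0_{2y}|$. It is almost surely differentiable on the line $u_1=u_2$. A minimizer on that line would force $Z_1^0-Z_2^0=2\kappa(\pm\mu_0\pm\mu_1)$, which has probability zero. Hence $\Delta^0$ cannot be dropped.

## 5. Conclusions and Discussion

We have replaced the fixed-dimensional weak limit for the JFM by a finite-sample total variation bound of exact order. It covers sparse models with far more features than subjects. Group imbalance degrades the quadratic approximation because the penalty can displace a large group's estimate by much more than its standard error. Keeping the population loss, as in (3), removes this effect.

Our design assumptions are stronger than those of Do et al. (2023), and our theorem does not contain the fixed-design results cited in Section 1.2. Some continuity is unavoidable for total variation, since under a fixed design the estimate takes finitely many values. We have not shown that (3) is sharp. Growing $K$, misspecified models and cross-validated hyperparameters are not treated.

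## Appendix 1. Preliminaries

Since $d_{\rm TV}\le1$ and $\lambda\sqrt N\ge1$, we may assume that $\lambda d$ is smaller than any prescribed constant. In Appendices 1–4 we take $d=p$ and put $\varepsilon=\lambda p$. Note that $p\le\varepsilon\sqrt{n_k}$, so every $n_k$ is large.

Assumption 2 gives $\mathbb EX_kX_k^T\succeq M^{-2}I$, so $R$ is strictly convex. Assumption 1 gives $\pi_{ky}\ge c$ and $|\mu_{ky}|\le C$. It also shows that $\nabla^2R$ is bounded and $C$-Lipschitz in operator norm. Moreover,
$$\nabla^2R(b)\succeq cI\qquad\text{for }|b-\beta|\le1.$$
Indeed, by Cauchy–Schwarz, the event $|X_k^Tb_k|>C$ carries at most half of $\mathbb E(v^TX_k)^2$ when $C$ is large. Off that event, $\sigma'(X_k^Tb_k)\ge c$.

The total penalty in (2) is $C\lambda\sqrt p$-Lipschitz in $b$. Let $\mathcal O=\{(z,\zeta):|z|<c_0\}$ with $c_0$ small. Comparing the objective at $\beta$ with its values on a sphere about $\beta$ shows that $b^R(t)$ exists on $\mathcal O$, and
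$$|b^G(t)-\beta|\le C(|z|+\lambda\sqrt p)<1,\qquad t\in\mathcal O,\quad G\in\{R,Q\}.\tag{5}$$
For $G=Q$, the first inequality holds for all $t$, and $b^Q$ is $C$-Lipschitz in $z$.

Put $u=b^Q(t)-\beta$ and $v=\nabla R(\beta+u)-Hu$. Taylor's theorem and the optimality conditions give, for all $t$,
$$|v|\le C|u|^2,\qquad b^Q(z,\zeta)=b^R(z+v,\zeta).\tag{6}$$
Strong convexity of $R$ on the unit ball about $\beta$ then yields
$$|b^R(t)-b^Q(t)|\le C(|z|+\lambda\sqrt p)^2,\qquad t\in\mathcal O.\tag{7}$$

Finally, the power series of the logarithm shows that a real square matrix $E$ satisfies
$$\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\qquad\text{if }\|E\|_F\le\tfrac12.\tag{8}$$

## Appendix 2. A Weighted Local Limit Theorem

Fix one group, suppress its index, and write $m=n_k$ and $D=p+3$. In this appendix $R$ is that group's population loss. For $w\in\mathbb C^D$, let $w_z$, $\bar w$ and $w'$ denote its first $p$, first $p+2$ and last three coordinates.

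For $\vartheta=(b,a_0,a_1,q)$, put $q_1=q$, $q_0=1-q$ and $\chi_j=\mathbb I(y=j)(X-\mu_j)/q_j$. Define
$$\psi_\vartheta=\Big(\{y-\sigma(X^Tb)\}X+\nabla R(b)-a_0\chi_0-a_1\chi_1,\ \ \chi_0^Tb,\ \ \chi_1^Tb,\ \ y-\pi_1\Big).$$
Let $\psi_*$ correspond to $\vartheta_*=(\beta,0,0,\pi_1)$, and let $\Sigma=\operatorname{Cov}(\psi_*)$. We consider only $|\vartheta-\vartheta_*|\le c$ with $c$ small. Then $q_0$, $q_1$ and $|\nu^Tb|$ are bounded below, and $\psi=\psi_\vartheta$ is centered and $C$-sub-Gaussian.

**Lemma 1.** *Let $g\in\mathbb R^D$ with $|g|\le1$, and let $\tilde{\mathbb P}$ be the law of $(X,y)$ tilted by $e^{g^T\psi}$. For $0<\delta\le1$, let $\Omega_\delta=\{\omega\in\mathbb R^D:|\omega|\ge\delta,\ |\omega_D|\le\pi\}$. There is $c_\delta>0$, depending only on $\delta$ and $M$, such that the following hold.*

*(i) $|\tilde{\mathbb E}e^{\mathrm i\omega^T\psi}|\le1-c_\delta$ on $\Omega_\delta$.*

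*(ii) A sample of size $m$ from $\tilde{\mathbb P}$ can be generated together with a $\sigma$-field $\mathcal F$, given which the observations are independent, and an event $\mathcal A\in\mathcal F$ with $\tilde{\mathbb P}(\mathcal A^c)\le e^{-cm}$. On $\mathcal A$, the $X_i$ span $\mathbb R^p$ almost surely, and for every $\omega\in\Omega_\delta$ at least $cm$ indices satisfy*
$$|\tilde{\mathbb E}(e^{\mathrm i\omega^T\psi_i}\mid\mathcal F)|\le(1+|\omega|)^{-c_\delta}.\tag{9}$$

*Proof.* By domination, $X'$ is $C$-sub-Gaussian. Let $X''$ be $X'$ conditioned on $|X'^T\beta|$, $|X'^Tb|$ and $|X'^Tg_z|$ being at most a large constant. Then $X''$ is $C$-sub-Gaussian and $\mathbb EX''X''^T\succeq cI$.

On the support of $X''+U\nu$, both $X^T\beta$ and $g^T\psi$ are bounded. Hence $\tilde{\mathbb P}$ dominates a constant multiple of the law of $(X''+U\nu,y')$ for each of three choices of $y'$: the constant 0, the constant 1, or an independent fair coin. Write $\tilde{\mathbb P}$ as a mixture of these three types, each of weight $c$, and a remainder. Let $\mathcal F$ record each observation's type and, for the three types above, its $X_i''$.

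For unit $v$, the Paley–Zygmund and Markov inequalities give $\mathbb P(c\le|v^TX''|\le C)\ge c$. Let $\mathcal A$ be the event that, for every unit $v$, at least $cm$ observations of each of the three types satisfy $c\le|v^TX_i''|\le C$. These sets form a class of VC dimension $O(p)$. The VC inequality therefore gives
$$\tilde{\mathbb P}(\mathcal A^c)\le m^{Cp}e^{-cm}\le e^{-cm/2}.$$
On $\mathcal A$, some $p$ of the $X_i''$ are linearly independent. The determinant of the corresponding $X_i''+U_i\nu$ is a nonzero polynomial in the $U_i$, which proves the spanning claim.

Fix $\omega\in\Omega_\delta$ and an observation with $X''=x$, where $c|\omega_z|\le|\omega_z^Tx|\le C|\omega_z|$. Let $\delta'>0$ be small in terms of $\delta$.

Suppose first that $|\bar\omega|<\delta'$. Then $\delta/2\le|\omega_D|\le\pi$, and $\omega^T\psi$ is within $C\delta'$ of $\omega_D(y-\pi_1)$. For the coin type, the conditional characteristic function has modulus at most $\cos(\delta/4)+C\delta'<1$. This gives (9).

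Suppose next that $|\bar\omega|\ge\delta'$. For type $y\in\{0,1\}$, the phase $\omega^T\psi$ at $U=u$ is a constant plus
$$A_yu-(\omega_z^Tx+u\,\omega_z^T\nu)\,\sigma(x^Tb+u\,\nu^Tb),\qquad A_y=\Big(y-\frac{a_y}{q_y}\Big)\omega_z^T\nu+\frac{\omega_{p+1+y}\,\nu^Tb}{q_y}.$$
For at least one $y$, the coefficient vector $(A_y,\omega_z^Tx,\omega_z^T\nu)$ has norm $\tau\ge c|\bar\omega|$. We use that type.

The displayed function is nonconstant whenever its coefficient vector is nonzero, because $\sigma$ has infinitely many complex poles. After division by $\tau$, these functions lie in a compact family of nonconstant analytic functions on $[-1,1]$. So there is a fixed $J$ such that $[-1,1]$ splits into boundedly many intervals, on each of which some derivative of order $1\le j\le J$ is at least $c$ in absolute value.

Van der Corput's lemma states that $|\int e^{\mathrm i\tau f}|\le C_j\tau^{-1/j}$ on an interval where $|f^{(j)}|\ge1$ and $j\ge2$ (Stein, 1993, Chapter VIII, Proposition 2). Integration by parts handles $j=1$, since second derivatives are bounded. The conditional characteristic function is thus at most $C\tau^{-1/J}$ for $\tau\ge1$. On compact ranges of $\tau>0$, its modulus is bounded away from one by continuity. These two bounds give (9).

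For fixed $\omega$, an observation has the required type and value of $X''$ with probability at least $c$. This proves (i). ∎

Take $g=0$, $\vartheta=\vartheta_*$ and $|\omega|=1$ in (i), and use $\cos x\ge1-x^2/2$. We obtain
$$cI\preceq\Sigma\preceq CI.\tag{10}$$

For $x\in\mathbb R^D$, put $h=\Sigma^{-1}x$, and let $q(x)$ be the multiple of $1/m$ nearest to $\pi_1+x_D/\sqrt m$. Let $\ell_0=\varepsilon^{-1/8}$. For $1\le\ell\le\ell_0$, call $(x,\vartheta)$ *$\ell$-admissible* if $q=q(x)$ and
$$|h|\le\ell\sqrt p,\qquad|h'|\le\ell,\qquad|b-\beta|\le\ell\lambda\sqrt p,\qquad|a|+|q-\pi_1|\le\ell\lambda.$$
Let $V=V^{(1)}(X)+V^{(2)}(X,y)$ be a centered random vector of any finite dimension, with
$$\|V^{(1)}\|_{L^8}\le1,\qquad\|V^{(2)}\|_{L^8}\le p^{-1/2}.\tag{11}$$
Put $\xi=m^{-1/2}\sum_i\psi_i$, $W=m^{-1/2}\sum_iV_i$ and $\bar y=m^{-1}\sum_iy_i$. Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density.

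**Lemma 2.** *There is a function $Y(x)\ge1$, not depending on $\vartheta$, $\ell$ or $V$, with $\int Y^j\phi_\Sigma\le C_j$ for every $j$, such that the following holds. For each $\ell$-admissible pair there is a $[0,1]$-valued function $\iota$ of the sample that vanishes unless $\bar y=q$ and the $X_i$ span $\mathbb R^p$. The measures $\sqrt m\,\mathbb E[\iota|W|^{2j};\bar\xi\in\cdot]$, $j=0,1$, have continuous densities. Their values $f_j$ at $\bar x$ satisfy*
$$|f_0/\phi_\Sigma(x)-1|\le\varepsilon\ell^7Y(x),\qquad f_1/\phi_\Sigma(x)\le\ell^7Y(x).$$

*Proof. Step 1: inversion.* Apply Lemma 1 with $g=h/\sqrt m$ and a small constant $\delta$. Put $\iota_0=\tilde{\mathbb P}(\mathcal A\mid\text{sample})$ and $\iota=\iota_0\mathbb I(\bar y=q)$.

Expand $|W|^2$ as a double sum and condition on $\mathcal F$. Each term involves at most two of the $V_i$, so (9) gives
$$\big|\tilde{\mathbb E}[\mathbb I_{\mathcal A}|W|^{2j}e^{\mathrm i\omega^T\xi}]\big|\le Cm(1+|\omega|/\sqrt m)^{-cm},\qquad\omega/\sqrt m\in\Omega_\delta.\tag{12}$$
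This is integrable, so the continuous densities exist. Write $w=h+\mathrm i\omega$ and $\tilde x=(\bar x,\sqrt m(q-\pi_1))$. The last coordinate of $\xi$ lies on a lattice of span $m^{-1/2}$, and Fourier inversion gives
$$f_j=(2\pi)^{-D}\int_{|\omega_D|\le\pi\sqrt m}e^{-w^T\tilde x}\,\mathbb E[\iota_0|W|^{2j}e^{w^T\xi}]\,d\omega.$$

Let $\varphi(w)=\mathbb Ee^{w^T\psi/\sqrt m}$. The expectation in this integral equals $\varphi(h)^m$ times the expectation in (12). Each of $\varphi(h)^m$, $|e^{-w^T\tilde x}|$ and $1/\phi_\Sigma(x)$ is at most $e^{C\ell^2p}\le e^{C\sqrt m}$.

By (12), the region $|\omega|>\delta\sqrt m$ contributes at most $e^{C\sqrt m}m^{CD}e^{-cm}\le e^{-cm/2}$ to $f_j/\phi_\Sigma(x)$. On the remaining region, replacing $\iota_0$ by 1 costs an amount of the same form, by Cauchy–Schwarz and $\tilde{\mathbb P}(\mathcal A^c)\le e^{-cm}$.

On that region $|\varphi(w)-1|\le1/2$. Also,
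$$\tfrac12w^T\Sigma w-w^Tx=-\tfrac12x^T\Sigma^{-1}x-\tfrac12\omega^T\Sigma\omega.$$
Hence, with $\omega\sim\mathcal N(0,\Sigma^{-1})$,
$$f_j/\phi_\Sigma(x)=\mathbb E_\omega\big[e^{\mathcal E}G_j;\ |\omega|\le\delta\sqrt m\big]+O(e^{-cm}).\tag{13}$$
Here $G_0=1$ and, with $\bar V=\mathbb E[Ve^{w^T\psi/\sqrt m}]$,
$$\mathcal E=m\log\varphi(w)-\tfrac12w^T\Sigma w+w^T(x-\tilde x),\qquad G_1=\frac{\mathbb E[|V|^2e^{w^T\psi/\sqrt m}]}{\varphi(w)}+(m-1)\frac{\bar V^T\bar V}{\varphi(w)^2}.$$

*Step 2: expansion.* Sub-Gaussianity gives
$$m\log\varphi(w)=\tfrac12\mathbb E(w^T\psi)^2+\frac{\mathbb E(w^T\psi)^3}{6\sqrt m}+O(|w|^4/m).$$
Put $r=\lambda\sqrt p$. Write $w^T(\psi-\psi_*)=\alpha_1+\alpha_2$, where
$$\alpha_1=w_z^T\big[\{\sigma(X^T\beta)-\sigma(X^Tb)\}X+\nabla R(b)\big]$$
depends on $X$ alone. Admissibility gives
$$\|\alpha_1\|_{L^4}\le C\ell r|w|,\qquad\|\alpha_2\|_{L^4}\le C\ell(\lambda|w|+r|w'|).$$

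The first $p$ coordinates of $\mathbb E(\psi_*\mid X)$ vanish, so
$$\|\mathbb E(w^T\psi_*\mid X)\|_{L^2}\le C|w'|.\tag{14}$$
Applying (14) to the cross term with $\alpha_1$, we get
$$|\mathbb E(w^T\psi)^2-w^T\Sigma w|\le C(\ell r|w||w'|+\ell\lambda|w|^2+\ell^2r^2|w|^2).$$
Replacing $\psi$ by $\psi_*$ changes the third moment by at most $C\ell r|w|^3$. Also, $|w^T(x-\tilde x)|\le|w'|/\sqrt m$.

Define $\Pi(w)=\mathbb E(w^T\psi_*)^3/(6\sqrt m)$ and $\gamma=1+|w|/\sqrt p$. Since $r\sqrt p=\varepsilon$ and $p/\sqrt m\le\varepsilon$, these estimates give
$$|\mathcal E-\Pi(w)|\le C\varepsilon\ell^2\gamma^4(1+|w'|).\tag{15}$$
Likewise, (11), (14) and $\mathbb EV=0$ give
$$\sqrt m|\bar V|\le C\big(|w'|+\ell r|w|+|w|/\sqrt p+|w|^2/\sqrt m\big),\qquad\text{so}\qquad|G_1|\le C(|w'|+\gamma^2)^2.\tag{16}$$

*Step 3: integration.* On $|\omega|\le\delta\sqrt m$, the estimates of Step 2 also give $|\mathcal E|\le C(\delta+\ell r)|w|^2+1$. For small $\delta$ and $\varepsilon$, this is at most $\omega^T\Sigma\omega/4+C\ell^2p$. For a large constant $C_2$, the region $|\omega|>C_2\ell_0\sqrt p$ therefore contributes at most $e^{-\ell_0^2p}\le C\varepsilon$ to (13). Its Gaussian probability obeys the same bound.

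On $|\omega|\le C_2\ell_0\sqrt p$ we have $\gamma\le C\ell_0$ and $|w'|\le\ell+|\omega'|$. The right side of (15) is then at most $C(1+|\omega'|)$. From $|e^{\mathcal E}-1|\le|\mathcal E|e^{|\mathcal E|}$ we obtain
$$|e^{\mathcal E}-1|\le C\varepsilon\,\big\{\ell^2\gamma^4(1+|w'|)e^{C|\omega'|}\big\}\,(1+|\Pi|/\varepsilon)e^{|\Pi|}.$$
The factor in braces has $L^2$ norm at most $C\ell^7$ with respect to $\omega$. Cauchy–Schwarz proves the bound for $f_0$ with
$$Y(x)=C+C\Big(\mathbb E_\omega\big[(1+|\Pi|/\varepsilon)^2e^{2|\Pi|};\ |w|\le(C_2+1)\ell_0\sqrt p\big]\Big)^{1/2}.$$
The same argument with (16) proves the bound for $f_1$.

It remains to bound the moments of $Y$. When $x\sim\mathcal N(0,\Sigma)$, the vectors $h$ and $\omega$ are independent $\mathcal N(0,\Sigma^{-1})$. The real and imaginary parts of $\Pi$ are odd cubic polynomials in $(h,\omega)$, with gradients at most $C|w|^2/\sqrt m$. The Gaussian Poincaré inequality and hypercontractivity give $\|\Pi\|_{L^j}\le C_jp/\sqrt m\le C_j\varepsilon$.

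Now compose $\Pi$ with projection onto the ball $|w|\le(C_2+1)\ell_0\sqrt p$. The result is odd and has Lipschitz constant at most $C\ell_0^2\varepsilon\le C$. Gaussian concentration bounds each of its exponential moments by a constant. The Jensen and Hölder inequalities complete the proof. ∎

## Appendix 3. Proof of (3) for $d=p$

*Step 1: smoothing the penalties.* Replace every $|x|$ in $\mathcal P$ and $\Phi$ by $(x^2+\eta^2)^{1/2}$, and call the results $\mathcal P_\eta$ and $\Phi_\eta$. No constant below depends on $\eta$. For $t\in\mathcal O$, let $b(t)$ and $\Theta_\eta(t)$ be the corresponding versions of $b^R(t)$ and $\Theta^R(t)$. Bound (5) still holds, and
$$\nabla R(b)+\nabla\mathcal P_\eta(b)+\mu^Ta=z,\qquad a=a(t)=\nabla\Phi_\eta(\mu b+\zeta),\qquad|a|\le C\lambda.\tag{17}$$

Put $H_\eta=\nabla^2R+\nabla^2\mathcal P_\eta\succeq cI$ and $\Psi=\nabla^2\Phi_\eta\succeq0$. By the implicit function theorem, $\theta=(b,a)$ is smooth, with derivative
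$$\theta'=\begin{pmatrix}J&B\\-B^T&A\end{pmatrix},\qquad J=(H_\eta+\mu^T\Psi\mu)^{-1},\quad B=-J\mu^T\Psi,\quad A=\Psi(I+\mu B).$$
Since $H_\eta B+\mu^TA=0$, we have
$$A=B^TH_\eta B+(I+\mu B)^T\Psi(I+\mu B)\succeq cB^TB.$$
Also $\|J\|\le C$. Let $\Lambda$ be diagonal, with its first $pK$ entries equal to 1 and its last $2K$ entries equal to $(1+A_{jj})^{1/2}$. It follows that
$$\theta'=\Lambda\mathcal M\Lambda,\qquad\|\mathcal M\|\le C.\tag{18}$$

Let $\kappa_k$ be the larger of the two entries $(1+A_{jj})^{1/2}$ belonging to group $k$. The integral of $A_{jj}=\partial a_j/\partial\zeta_j\ge0$ over $\zeta_j$ is at most $C\lambda$. By (10), the conditional density of $\Delta_{ky}$ given the other coordinates of $T$ is at most $C\sqrt{n_k}$. Therefore
$$\mathbb E[\kappa_k(T)^2;\ T\in\mathcal O]\le C(1+\lambda\sqrt{n_k}).\tag{19}$$

*Step 2: change of variables.* Let $\mathcal G$ be the event that every class is nonempty and every group's design has rank $p$. On $\mathcal G$, define
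$$\Xi(b,a)=\big(\nabla R(b)-\nabla L(b)-(\bar X-\mu)^Ta,\ \ (\bar X-\mu)b\big),\qquad F(t)=t-\Xi(\theta(t)).$$
Suppose $F(t)=(z^\circ,\zeta^\circ)$. Then $\mu b(t)+\zeta=\bar Xb(t)+\zeta^\circ$, and (17) shows that $b(t)$ minimizes
$$L(b)-b^Tz^\circ+\mathcal P_\eta(b)+\Phi_\eta(\bar Xb+\zeta^\circ).\tag{20}$$
This objective is strictly convex. Hence $F(t)$ determines $b$, and then $\zeta$, $a$ and $z$. So $F$ is injective.

Let $k_\tau$ be the uniform density on the centered ball of radius $\tau$. For a continuous function $g$ with values in $[0,1]$, set
$$I_{\eta,\tau}=\mathbb I_{\mathcal G}\int_{\mathcal O}g(\Theta_\eta(t))\,k_\tau(F(t))\,|\det F'(t)|\,dt.$$
By the area formula, $k_\tau(F)|\det F'|$ has integral at most 1.

Consider any sequence with $\eta,\tau\to0$ and $|F(t)|\le\tau$. The objective (20) converges locally uniformly to that of (1), and $|b(t)-\beta|<1$. Every limit point of $b(t)$ is therefore the unique minimizer $\hat\beta$, and $\Theta_\eta(t)\to\hat\Theta$. Thus $\limsup I_{\eta,\tau}\le g(\hat\Theta)$, and the reverse Fatou lemma gives
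$$\mathbb Eg(\hat\Theta)\ge\limsup_{\eta\to0}\ \liminf_{\tau\to0}\ \mathbb EI_{\eta,\tau}.\tag{21}$$

*Step 3: the class frequencies.* Introduce $t^+\in\mathbb R^K$. Put $x_k=\sqrt{n_k}(z_k,\zeta_{k0},\zeta_{k1},t_k^+)$ and $\vartheta_k=(b_k(t),a_{k0}(t),a_{k1}(t),q(x_k))$, and write $\bar y_k$ for the mean outcome in group $k$. For every sample,
$$\int\prod_kn_k\mathbb I\{\bar y_k=q(x_k)\}\,dt^+=1.$$
Give $(t,t^+)$ the Gaussian density $\phi=\prod_kn_k^{D/2}\phi_{\Sigma_k}(x_k)$. Its $t$-marginal is the law of $T$. The Fubini and Fatou theorems give
$$\liminf_{\tau\to0}\mathbb EI_{\eta,\tau}\ge\mathbb E_\phi[g(\Theta_\eta(t))\rho;\ t\in\mathcal O],\tag{22}$$
where
$$\rho=\phi^{-1}\liminf_{\tau\to0}\mathbb E\Big[\mathbb I_{\mathcal G}\,k_\tau(F(t))\,|\det F'(t)|\prod_kn_k\mathbb I\{\bar y_k=q(x_k)\}\Big]\ge0.$$

Define $\ell=C\max_k\{1+|x_k|/\sqrt p+|h_k'|+|x_{kD}|\}$, where $h_k=\Sigma_k^{-1}x_k$ and $C$ is large. Every moment of $\ell$ under $\phi$ is bounded by a constant, so $\mathbb P_\phi(\ell>\ell_0)\le C\varepsilon$. If $\ell\le\ell_0$, then $t\in\mathcal O$, and (5) and (17) show that every $(x_k,\vartheta_k)$ is $\ell$-admissible.

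*Step 4: a lower bound for $\rho$.* Fix $(t,t^+)$ with $\ell\le\ell_0$, so that $\vartheta_k$, $\Lambda$ and $\mathcal M$ are nonrandom. On $\{\bar y_k=q(x_k)\}$, the $k$th block of $\Xi(\theta(t))$ equals $\bar\xi_k/\sqrt{n_k}$. The $k$th diagonal block of $\Xi'$ is the sample average of the centered matrices
$$\begin{pmatrix}\mathbb E[\sigma'(X^Tb_k)XX^T]-\sigma'(X^Tb_k)XX^T&-\chi\\ \chi^T&0\end{pmatrix},\qquad\chi=(\chi_0,\chi_1).$$
By (18), $\det F'=\det(I-E)$, where $E=\Lambda\Xi'\Lambda\mathcal M=\sum_kE_k$ and $E_k$ is the contribution of group $k$.

The upper-left block above depends on $X$ alone and has nuclear norm at most $C(p+|X|^2)$. After multiplication by $\Lambda$ on both sides, the other blocks have nuclear norm at most $C\kappa_k(1+|X|)$. The nuclear norm dominates both the trace and the Frobenius norm. Hence
$$(\operatorname{tr}E_k,\ E_k)=\delta_kW_k,\qquad\delta_k=C\kappa_kp/\sqrt{n_k},$$
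where $W_k$ is a normalized sum whose summands satisfy (11).

Next,
$$|\det(I-E)|\ge1-|\operatorname{tr}E|-2\|E\|_F\ge1-3\sum_k\delta_k(1+|W_k|^2).$$
The first inequality follows from (8) if $\|E\|_F\le1/2$, and is trivial otherwise.

In the definition of $\rho$, first bound the indicators below by $\prod_k\iota_k$, and then apply this inequality. Write $\rho_{jk}=f_{j}/\phi_{\Sigma_k}(x_k)$ for the ratios of Lemma 2 in group $k$. Independence of the groups and continuity of the densities give
$$\rho\ge\prod_k\rho_{0k}-3\sum_k\delta_k(\rho_{0k}+\rho_{1k})\prod_{j\ne k}\rho_{0j}\ge1-C\Big(\varepsilon+\sum_k\delta_k\Big)\ell^{7K}\prod_kY_k(x_k).$$

By (19) and $n_k^{-1/2}\le\lambda$, we have $\mathbb E_\phi[\delta_k^2;\mathcal O]\le C\varepsilon^2$. Cauchy–Schwarz now shows that the right side of (22) is at least $\mathbb E[g(\Theta_\eta(T));T\in\mathcal O]-C\varepsilon$.

As $\eta\to0$, $\Theta_\eta\to\Theta^R$ on $\mathcal O$. Also $\mathbb P(T\notin\mathcal O)\le C\varepsilon$. Thus (21) gives
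$$\mathbb Eg(\hat\Theta)\ge\mathbb Eg(\Theta^R(T))-C\varepsilon.$$
Taking the supremum of the difference over continuous $g$ with values in $[0,1]$ proves (3). ∎

## Appendix 4. Proof of (4) for $d=p$

Condition on $\Delta=\zeta$. By (10), $Z\sim\mathcal N(z_0,\Gamma)$ with $\Gamma\succeq cI/N$. Denote this density by $\phi$.

Regard $u$ and $v$ in (6) as functions of $z$. The function $v$ is Lipschitz, and $\|v'\|\le C|u|$ almost everywhere. The map $z\mapsto z+v(z)$ is injective, since by (6) its value determines $u$ and hence $v$. By (6) and the area formula, the conditional total variation distance between $\Theta^Q(T)$ and $\Theta^R(T)$ is at most
$$d_{\rm TV}\{Z+v(Z),Z\}\le\mathbb E\Big(1-\frac{\phi(Z+v)\,|\det(I+v')|}{\phi(Z)}\Big)_+.$$

Put $\mathcal S=v^T\Gamma^{-1}(Z-z_0)-\operatorname{tr}v'$. By (8), the integrand is at most $|\mathcal S|+CN|v|^2+4\|v'\|_F^2$. The second-order Stein formula (Bellec and Zhang, 2021), after a linear change of variables, states that for Lipschitz $v$,
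$$\mathbb E\mathcal S^2=\mathbb E\big[v^T\Gamma^{-1}v+\operatorname{tr}\{(v')^2\}\big].$$

Now average over $\Delta$, and put $\varepsilon_1=\lambda^2p\sqrt N\ge\varepsilon$. Bound (5) gives $\mathbb E|u|^4\le C\lambda^4p^2$. Consequently,
$$N\,\mathbb E|v|^2\le C\varepsilon_1^2,\qquad\mathbb E\|v'\|_F^2\le Cp\,\mathbb E|u|^2\le C\varepsilon^2.$$
So $d_{\rm TV}\{\Theta^Q(T),\Theta^R(T)\}\le C(\varepsilon_1+\varepsilon_1^2)$. We may assume $\varepsilon_1\le1$, and then (3) gives (4). ∎

## Appendix 5. Proof of Theorem 3.1 for $d=s$

Put $\lambda_0=\lambda/M$. We take $C_0$ large and assume that $\lambda s$ is small. A set of features indexes the corresponding coordinates in all $K$ groups.

*Step 1: a nonrandom superset of the selected features.* Let $u^0(z)$ minimize $\frac12u^THu-z^Tu+\mathcal P(\beta+u)$. This map is $C$-Lipschitz. By the optimality conditions,
$$b^Q(t)-\beta=u^0(z-\mu^Ta)$$
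for some subgradient $a$ of $\Phi$. All such subgradients lie in a ball of radius $C\lambda$ in $\mathbb R^{2K}$.

Suppose $\|z\|_\infty\le\lambda_0$. In the inequality $c|u^0|^2\le z^Tu^0+\mathcal P(\beta)-\mathcal P(\beta+u^0)$, features outside $S_0$ contribute a nonpositive amount to the right side. Hence $|u^0(z)|\le C\lambda\sqrt s$.

Assumption 3 gives $\mathbb P(\|Z\|_\infty>\lambda_0/10)\le1/(pn)$. Using the Lipschitz property and $\mathbb E|Z|^2\le Cp/n$ on this exceptional event, we obtain
$$|\mathbb E\,Hu^0(Z-\mu^Ta)|\le C\lambda\sqrt s\qquad\text{for each fixed }|a|\le C\lambda.\tag{23}$$

Choose a small constant $c_2$ and a $c_2\lambda$-net of the ball of subgradients. The net has at most $C$ points. Let $S$ consist of $S_0$ and every feature $l$ for which at least one of the following holds:

- $|\mu_{ky,l}|>c_2$ for some $k$ and $y$;
- $|[\mathbb E\,Hu^0(Z-\mu^Ta)]_{kl}|>c_2\lambda$ for some $k$ and some net point $a$.

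Then $S$ is nonrandom, and (23) and $|\mu_{ky}|\le C$ give $|S|\le Cs$. For small $c_2$, every subgradient satisfies
$$\|(\mu^Ta)_{S^c}\|_\infty\le\lambda_0/10.\tag{24}$$

Each coordinate of $Hu^0(Z-\mu^Ta)$ is $C$-Lipschitz in $Z$, and $\operatorname{Cov}(Z)\preceq CI/n$. By Gaussian concentration, all coordinates at all net points are within $c_2\lambda$ of their means, with probability at least $1-1/n$. Passing from the net to an arbitrary $a$ costs at most $Cc_2\lambda$. So, with probability at least $1-2/n$,
$$\|Z\|_\infty\le\lambda_0/10,\qquad\|[H(b^Q(T)-\beta)]_{S^c}\|_\infty\le\lambda_0/10.\tag{25}$$

On this event, the subgradient $g=Z-H(b^Q-\beta)-\mu^Ta\in\partial\mathcal P(b^Q)$ has entries smaller than $\lambda_0$ in absolute value off $S$. The penalty $\mathcal P$ is a sum over features of positively homogeneous functions, so
$$\sum_kg_{kl}b^Q_{kl}\ge\lambda_0\sum_k|b^Q_{kl}|\qquad\text{for every }l.$$
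Therefore $b^Q(T)$ is supported on $S$.

*Step 2: the restricted problems.* The model with features restricted to $S$ satisfies Assumptions 1 and 2 with the same $M$. Its Gaussian vector is $(Z_S,\Delta)$. Denote its three solutions, padded with zeros, by $\hat b_S$, $b_S^R$ and $b_S^Q$.

We use the following certificate. Suppose a restricted problem has a unique minimizer. Suppose also that, at this minimizer, the gradient of the smooth part plus any fairness subgradient term has entries smaller than $\lambda_0$ in absolute value off $S$. The subgradient inequality then shows that every vector with a nonzero entry off $S$ has a strictly larger objective. Hence the restricted minimizer is the unique global one.

On the event (25), $b^Q(T)=b_S^Q$ and $|Z_S|\le C\lambda\sqrt s$. Bounds (5) and (7) for the restricted model give $|b_S^R-\beta|\le C\lambda\sqrt s$ and $|b_S^R-b_S^Q|\le C\lambda^2s$. Since $|\nabla R(b)-H(b-\beta)|\le C|b-\beta|^2$ and $\lambda s$ is small, $b_S^R$ belongs to the nonrandom set
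$$\mathcal B=\{b:\ b_{S^c}=0,\ \ |b-\beta|\le C\lambda\sqrt s,\ \ \|[\nabla R(b)]_{S^c}\|_\infty\le\lambda_0/5\}.$$
The certificate, with (24) and (25), gives $b^R(T)=b_S^R$.

Assign $\hat b_S$ a value outside $\mathcal B$ whenever it is not uniquely defined. Applying (3) in dimension $|S|$ shows that $\hat b_S\in\mathcal B$ with probability at least $1-C\lambda s$.

*Step 3: the empirical certificate.* We claim that, with probability at least $1-C/n$,
$$\max_{k,y}\|\bar X_{ky}-\mu_{ky}\|_\infty\le C\lambda,\qquad\sup_{b\in\mathcal B}\|\nabla L(b)-\nabla R(b)\|_\infty\le\lambda_0/5.\tag{26}$$
Sub-Gaussian tail bounds and a union bound give the first inequality, since the class frequencies are bounded below with probability at least $1-Ce^{-cn}$. They also give $\|\nabla L(\beta)\|_\infty\le\lambda_0/10$.

For fixed $b\in\mathcal B$, each coordinate of $\nabla(L-R)(b)-\nabla L(\beta)$ is an average of centered variables with sub-exponential norm at most $C\lambda\sqrt s$. Take a $1/n$-net of $\mathcal B$ with at most $n^{Cs}$ points. Bernstein's inequality bounds all coordinates at all net points by
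$$C\lambda\sqrt s\,\sqrt{s\log(pn)/n}\le C\lambda^2s.$$

On $\mathcal B$, coordinate $(k,l)$ has Lipschitz constant at most $C+n_k^{-1}\sum_i|X_{ki,l}||X_{ki,S}|$. By Bernstein's inequality again, these constants are all at most $C\sqrt s$ with probability at least $1-C/n$. The discretization error is thus at most $C\sqrt s/n\le C\lambda^2s$. This proves (26), because $\lambda s$ is small.

By (24) and (26), every $b\in\mathcal B$ and every subgradient $a$ satisfy
$$\|[\nabla L(b)+\bar X^Ta]_{S^c}\|_\infty\le\lambda_0/2+C\lambda^2<\lambda_0.$$
Hence $\hat\beta=\hat b_S$ with probability at least $1-C\lambda s$.

All three full solutions therefore equal their restricted versions outside events of probability at most $C\lambda s$. Applying (3) and (4) in dimension $|S|\le Cs$ completes the proof. ∎

## Appendix 6. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Assumptions 1 and 2 hold with an absolute $M$. To see the latter, take $\nu_k=\beta_k$, and obtain $X_k'$ from $X_k$ by replacing its component along $\beta_k$ with an independent random sign.

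The groups decouple. Consider one of size $N$ and suppress its index. For a standard normal $G$, put $\varrho(x)=\mathbb E\log(1+e^{xG})$. Then
$$R(b)=\varrho(|b|)-\varrho'(1)\beta^Tb,\qquad H=\varrho''(1)\beta\beta^T+\varrho'(1)(I-\beta\beta^T).$$
We have $\varrho'(0)=0$ and $\varrho''>0$. For $x>0$, also $\varrho'''(x)=\mathbb E[\sigma''(xG)G^3]<0$. So the inverse $f$ of $\varrho'$ has $f(0)=0$ and $f''>0$ at positive arguments. In particular, $f(x)/x$ is increasing.

Put $r=\lambda\sqrt d\le c_1d^{-1/2}$. Let $Z_{S_0}$ be $Z$ with its entries outside the support set to zero. Consider the event that $|Z_{S_0}|\le cd^{-1/2}$, with $c$ small, and that all other entries of $Z$ are smaller than $\lambda$ in absolute value. Its complement has probability at most $Cd^2/N+1/n\le C\lambda d$. On this event,
$$b^Q=\beta+H^{-1}(Z_{S_0}-r\beta),\qquad b^R=f(|w|)\frac{w}{|w|},\qquad w=\{\varrho'(1)-r\}\beta+Z_{S_0}.$$
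Indeed, both vectors are within $C(|Z_{S_0}|+r)<d^{-1/2}$ of $\beta$. They are thus positive on $S_0$ and zero elsewhere, and they satisfy the optimality conditions.

Let $\xi=\beta^TZ\sim\mathcal N(0,\varrho''(1)/N)$. Then
$$\beta^Tb^Q=1+\frac{\xi-r}{\varrho''(1)},\qquad\beta^Tb^R\ge f(\beta^Tw)\ge1+\frac{\xi-r}{\varrho''(1)}+c(\xi-r)^2.$$
The half-space $\{b:\beta^Tb\ge1-r/\varrho''(1)\}$ contains $b^Q$ only if $\xi\ge0$. It contains $b^R$ whenever $\xi\ge-cr^2$, after decreasing $c$. Combining this with (3) gives
$$d_{\rm TV}\{\hat\beta,b^Q(T)\}\ge c\min(1,\lambda^2d\sqrt N)-C\lambda d.$$
For small $c_1$ and large $C_1$, the second term is at most half of the first. ∎

*Proof of Corollary 3.1.* Here $\lambda=O(n^{-1/2})$. By (3), we may replace $\hat\beta$ by $b^R(T)$. By (7), $|b^R(T)-b^Q(T)|=O_P(1/n)$, so it suffices to consider $b^Q(T)$.

Couple the Gaussian vectors so that $\sqrt nT\to(Z^0,\Delta^0)$ almost surely. Evaluate the objective in (2) with $G=Q$ at $b=\beta+u/\sqrt n$, and multiply it by $n$. After subtracting terms that do not depend on $u$, it converges pointwise to $\mathcal V(u)$. These functions are convex and $\mathcal V$ is strongly convex, so their minimizers converge. ∎
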